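\documentclass[aip,preprint,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\MC}{\mathrm{MC}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Fundamental limits of noise suppression in linear analog neural networks with skip connections and delays}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how accurately a network of noisy linear neurons can compute when all of its weights are optimized.
Neurons have a bounded mean-square amplitude and carry additive and multiplicative noise, both uncorrelated and correlated across a layer.
Input, readout and connections are noiseless, weights are arbitrary real numbers, and a connection may span up to $r$ layers or time steps.
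For every fixed stable rational filter with white input, the least error of a recurrent network of $n$ neurons is asymptotic, for large $n$ and weak noise, to $\min\sum_i\mu_i^2(c+rv/n_i)^r$.
Here the $\mu_i$ are Hankel singular values of the filter, $c$ and $v$ are the variances of correlated multiplicative and of uncorrelated noise, and the minimum is over $\sum_i n_i=n$.
The same expression gives the error per layer of a feed-forward network, up to a factor that tends to one with depth.
At any noise level, the least relative error of an infinitely wide feed-forward network equals the probability of $r$ consecutive failures in a sequence of coin tosses.
For fixed $r$ and $c,v\le1$, the optimal memory capacity has order $\min\{c^{-r},(n/v)^{r/(r+1)},n\}$.
We also show that negative weights are essential, and give a scheme that suppresses correlated noise in networks with bounded nonlinear activations.
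\end{abstract}

\maketitle

\begin{quotation}
Analog neural networks usually fight noise by averaging over many neurons.
Averaging is powerless against a gain fluctuation shared by a whole layer, and in a linear network the remaining noise builds up from one layer to the next.
We show that a modest change of wiring alters this picture.
If connections of either sign can bridge $r$ layers, later neurons can measure the errors of earlier ones and pass on corrections, although they are equally noisy.
The noise variance per layer is then raised to the $r$th power, without any nonlinearity.
We prove that, for large networks and weak noise, no choice of weights does better.
\end{quotation}

\section{Introduction}

In analog hardware every neuron is a physical device that perturbs the signal it transmits.
The accumulation of such perturbations is the classical argument for restoring signals to discrete levels.\cite{Sarpeshkar}
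It is therefore important to know how much of this accumulation is forced by the devices, and how much is due to the way they are connected.

Semenova \emph{et al.}\cite{Source} posed this problem for linear neurons with four kinds of noise, taken from a photonic experiment.\cite{Bueno}
For uniform positive weights they found that uncorrelated noise in the hidden layers averages out, whereas correlated noise grows with depth at any width.
The analysis was later extended to trained nonlinear networks.\cite{Trained,Maksimov}
Two remedies emerged from this work.\cite{Mitigation}
Pooling $m$ neurons divides the uncorrelated variance by $m$, and a ghost neuron subtracts correlated additive noise.
The designs of Kosmella \emph{et al.}\cite{Kosmella} also rest on averaging copies.
None of these techniques removes correlated multiplicative noise.

Optimality results are known when connections span a single time step.
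Mullis and Roberts\cite{MullisRoberts} expressed the least roundoff noise of a state-space filter through the squared sum of its Hankel singular values.
Ganguli \emph{et al.}\cite{Ganguli} showed that a finite dynamic range limits the memory of $n$ neurons in the linear regime to order $\sqrt n$, and Toyoizumi\cite{Toyoizumi} used nonlinear neurons to reach $n/\log n$.
Digital filters with error feedback over several steps are optimized numerically.\cite{Hinamoto}
There the rounding error is available exactly, while in an analog network a correction must itself pass through noisy neurons.

Here we optimize over all linear networks whose connections span at most $r$ layers or time steps.
We keep the full noise model of Ref.~\onlinecite{Source}, bound the mean-square amplitude of each neuron, and take input, readout and connections to be noiseless.
The main result, Theorem~\ref{thm:RNN}, gives the least error for every stable rational filter in the limit of large size and weak noise, including the leading constant.
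Theorems~\ref{thm:FNN} and~\ref{thm:FNNweak} treat feed-forward networks, and Theorem~\ref{thm:MC} replaces the exponent $1/2$ of memory by $r/(r+1)$.

Several ingredients are borrowed.
Sending an amplified error after a signal goes back to Black's feedforward amplifier\cite{Black} and to the feedback codes of Elias and of Schalkwijk and Kailath.\cite{Elias,SK}
Treating erasures as multiplicative noise is standard in mean-square control,\cite{Elia} and percolation bounds are known for the flow of information.\cite{PW}
Schatten quasi-norms are known to be the cost of deep matrix factorizations.\cite{Dai}
Our contribution is to organize the corrections so that they run indefinitely at a fixed reach, and to prove matching lower bounds for all weights.

\section{Analog networks of finite reach}\label{sec:model}

A feed-forward network (FNN) has $L\ge r$ hidden layers of $n$ neurons.
Layer $0$ is the input vector $y_0=u$, with zero mean and identity covariance.
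Before noise acts, layer $\ell$ holds
\begin{equation}\label{eq:FNN}
y'_\ell=\sum_{k=\max(0,\ell-r)}^{\ell-1}W_{\ell k}\,y_k ,
\end{equation}
where $y_k$ is the noisy output of layer $k$.
The readout is $o=y'_{L+1}$.
We call $r$ the \emph{reach}.
Reference~\onlinecite{Source} has $r=1$, and a noiseless readout is one of the mitigation strategies proposed there.

A recurrent network (RNN) of $n$ neurons obeys
\begin{equation}\label{eq:RNN}
y'^{\,t}=\sum_{j=1}^{r}\big(W_j\,y^{t-j}+w_j\,u^{t-j}\big),
\end{equation}
and its readout $o^t$ is a linear expression of the same form.
The scalar inputs $u^t$ are independent and identically distributed, with zero mean and unit variance.
Each time step counts as one layer.

\subsection{Sources of noise}

Neuron $i$ of layer $\ell$ emits\cite{Source}
\begin{equation}\label{eq:noise}
y_{\ell,i}=y'_{\ell,i}\Big(1+\sqrt{2D^U_M}\,\xi^U_{M\ell,i}\Big)\Big(1+\sqrt{2D^C_M}\,\xi^C_{M\ell}\Big)+\sqrt{2D^U_A}\,\xi^U_{A\ell,i}+\sqrt{2D^C_A}\,\xi^C_{A\ell}.
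\end{equation}
The letters $A$, $M$, $U$, $C$ stand for additive, multiplicative, uncorrelated and correlated.
All $\xi$ are independent of one another and of the input, with zero mean and unit variance.
They may be Gaussian, but only these two moments are used.
We assume $D^U_A>0$.
The results depend on the four intensities only through
\begin{equation}
c=2D^C_M,\qquad v=2D^U_A+2D^U_M(1+c).
\end{equation}

Additive noise is meaningful only relative to a dynamic range.
We call a network \emph{admissible} if every noisy neuron satisfies
\begin{equation}\label{eq:range}
\E\,(y'_{\ell,i})^2\le1 .
\end{equation}
An RNN starts from rest in the remote past.
Each of its signals is then an orthogonal series, with one term for each past sample of input or additive noise.
Admissibility includes the mean-square convergence of this series, so the signals are stationary.
We omit biases, because their contribution is orthogonal to all others and can only increase amplitudes and errors.

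\subsection{Error and signal to noise ratio}

The task of an FNN is a matrix $M$, and its error is $\err=\E|o-Mu|^2$.
The task of an RNN is a filter $h=(h_1,h_2,\dots)$, and its error is $\err=\E(o^t-\sum_\tau h_\tau u^{t-\tau})^2$.
We write $\err^*$ for the infimum over all admissible networks of the given size and reach.
All matrix norms are Frobenius norms.

For the scalar task $M=1$, split $o$ into a multiple of $u$ and an orthogonal remainder.
The ratio of their root-mean-square values is the signal to noise ratio (SNR).
With the best output scale, $\err=1/(1+\mathrm{SNR}^2)$, so minimizing the error maximizes the SNR.

\section{Least noise in deep feed-forward networks}

Let $\mu_1\ge\dots\ge\mu_d>0$ be the nonzero singular values of $M\neq0$.
We state the results here and derive them in the appendices.

\subsection{Arbitrary noise intensities}

Define
\begin{equation}
p(m)=\frac{c+v/m}{1+c+v/m},\qquad p_\infty=\frac{c}{1+c}.
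\end{equation}
Let $F_L(p)$ be the probability that $L$ independent trials, each failing with probability $p$, contain $r$ consecutive failures.
For $L\ge r$ there are $J=L-r+1$ windows of $r$ consecutive trials, and $\lfloor L/r\rfloor$ of them can be chosen disjoint.
Hence
\begin{equation}\label{eq:F}
1-e^{-\lfloor L/r\rfloor p^r}\le F_L(p)\le Jp^r .
\end{equation}
Two distinct windows fail together with probability at most $p^{r+1}$, so $F_L(p)\sim Jp^r$ as $p\to0$.

\begin{theorem}\label{thm:FNN}
For all noise intensities and all widths,
\begin{equation}\label{eq:lower}
\err^*\ge\sum_{i=1}^d\mu_i^2\,F_L\big(p(n/\lceil i/r\rceil)\big).
\end{equation}
If $m_1,\dots,m_d$ are positive even integers with $r\sum_im_i\le n$, then
\begin{equation}\label{eq:upper}
\err^*\le\sum_{i=1}^d\mu_i^2\,F_L\big(p(m_i)\big).
\end{equation}
In particular, $\err^*\to\|M\|^2F_L(p_\infty)$ as $n\to\infty$ with everything else fixed.
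\end{theorem}

The limit has a percolation meaning.
Delete each layer with probability $p_\infty$.
The least relative error is then exactly the probability that the input is cut off from the readout.
The lower bound holds because the error of a linear network depends only on second moments, so it cannot distinguish small frequent fluctuations from rare deletions.

The upper bound is attained by a \emph{relay}.
The content of layer $s$ is copied by layer $s+1$.
Layer $s+2$ sees both the original and the copy, and it carries their amplified difference.
Layer $s+3$ carries what is still missing, and so on up to layer $s+r$.
Every layer thus serves its $r$ predecessors, and the sum of what it has taken over is its own content.
The proof is in Appendix~\ref{app:A}.

\subsection{Weak noise}

By the \emph{weak-noise limit} we mean $n\to\infty$, $c\to0$ and $v/n\to0$, at arbitrary relative rates.
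The task, $r$ and $L$ stay fixed, and $D^C_A$ is arbitrary.
Put
\begin{equation}\label{eq:Phi}
\Phi(\mu)=\min\Big\{\sum_{i=1}^d\mu_i^2\Big(c+\frac{rv}{n_i}\Big)^r:\ n_i\in(0,\infty),\ \sum_in_i=n\Big\}.
\end{equation}

\begin{theorem}\label{thm:FNNweak}
In the weak-noise limit,
\begin{equation}
\Big(1-\frac{r-1}{L}\Big)^r\le\liminf\frac{\err^*}{J\,\Phi(\mu)}\le\limsup\frac{\err^*}{J\,\Phi(\mu)}\le1 .
\end{equation}
\end{theorem}

The two sides agree as the depth grows.
The factor $r$ in Eq.~(\ref{eq:Phi}) arises in the relay because each layer is divided among $r$ duties.
Appendix~\ref{app:B} shows that this division cannot be avoided.
In any network with an error of order $\Phi$, the $r$ duties occupy asymptotically orthogonal subspaces of a layer, and they compete for its dynamic range.

\section{Least noise in recurrent networks}

Lags $\tau\le r$ can be wired directly to the readout.
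The remaining lags form the Hankel matrix
\begin{equation}
H=(h_{r+1+i+j})_{i,j\ge0}.
\end{equation}
A filter is \emph{stable and rational} if $h_\tau$ decays exponentially and its shifts span a finite-dimensional space.
This includes every finite impulse response and every stable noiseless linear RNN.
For such a filter $H$ has finite rank, and $\err^*=0$ if $H=0$.

\begin{theorem}\label{thm:RNN}
Let $h$ be stable and rational, and let $\mu_1\ge\dots\ge\mu_d>0$ be the nonzero singular values of $H\ne0$.
In the weak-noise limit, the least error of an admissible linear RNN with $n$ neurons and reach $r$ is
\begin{equation}
\err^*=(1+o(1))\,\Phi(\mu).
\end{equation}
\end{theorem}

The lower bound is proved in Appendix~\ref{app:B} and the upper bound in Appendix~\ref{app:C}.
For $c=0$ the minimum in Eq.~(\ref{eq:Phi}) is at $n_i\propto\mu_i^{2/(r+1)}$, which gives
\begin{equation}
\err^*\sim\Big(\frac{rv}{n}\Big)^r\Big(\sum_i\mu_i^{2/(r+1)}\Big)^{r+1}.
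\end{equation}
At $r=1$ this is the expression of Mullis and Roberts.\cite{MullisRoberts}
Each further step of reach gains another power of $1/n$, and the difficulty of a task is measured by the Schatten quasi-norm of order $2/(r+1)$.
In the opposite regime $c\gg v/n$, the least error is asymptotic to $c^r\sum_{\tau>r}(\tau-r)h_\tau^2$.

\section{Noise suppression versus the sign of the weights}

Optical connections are often restricted to positive values, as in Ref.~\onlinecite{Source}.
Such networks cannot form differences, and reach helps them very little.

\begin{proposition}\label{prop:positive}
If $M=1$ and all weights of a linear FNN, including those of input and readout, are nonnegative, then at any width
\begin{equation}
\err\ge1-(1+c)^{-\lfloor L/r\rfloor/r}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:E}.
For $0<c\le1$, a positive network therefore loses its signal after $O(r^2/c)$ layers.
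A wide network with weights of both signs keeps it for a number of layers of order $p_\infty^{-r}$.

\section{Impact of depth on accuracy and memory}

Suppose that an FNN transmits $q$ signals, so that $M$ is the $q\times q$ identity, and let $n\ge2rq$.
Keep the terms $i\ge q/2$ in Eq.~(\ref{eq:lower}), and take $m_i=2\lfloor n/(2rq)\rfloor$ in Eq.~(\ref{eq:upper}).
With Eq.~(\ref{eq:F}) we obtain, at every noise level,
\begin{equation}
\err^*/q\asymp\min\big\{1,\ L\,(c+vq/n)^r\big\},
\end{equation}
where $\asymp$ denotes equality up to factors that depend only on $r$.

Table~\ref{tab:SNR} evaluates the bounds for the width and noise intensities used in Ref.~\onlinecite{Source}.
After 1000 layers, the best network of reach one has more noise than signal.
With reach three, the same neurons deliver an SNR above 340.

\begin{table}[t]
\caption{Optimal SNR for one signal, from Theorem~\ref{thm:FNN} and Proposition~\ref{prop:positive}. Parameters: $L=1000$, $n=200$, $D^U_A=D^C_A=10^{-4}$, $D^U_M=D^C_M=10^{-3}$.}\label{tab:SNR}
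\begin{ruledtabular}
\begin{tabular}{lccc}
 & $r=1$ & $r=2$ & $r=3$\\ \hline
Nonnegative weights & $<0.4$ & $<1.3$ & $<2.1$\\
Weights of both signs & $0.39$ & $>15$ & $>340$
\end{tabular}
\end{ruledtabular}
\end{table}

In an RNN the counterpart of depth is memory.
Let $\MC_\tau=1-\min\E(o^t-u^{t-\tau})^2$, with the minimum taken over readouts of reach $r$.
The memory capacity\cite{Jaeger} is $\sum_{\tau\ge1}\MC_\tau$.
We write $\MC^*$ for its supremum over admissible linear RNNs.

\begin{theorem}\label{thm:MC}
For $v\le1$ and all $n$, $r$, $c$, with the convention $1/0=\infty$,
\begin{align}
\MC^*&\le\min\Big\{\sum_{j=1}^r\Big(1+\frac1c\Big)^j,\ 4r\Big(\frac nv\Big)^{r/(r+1)},\ r(n+1)\Big\},\label{eq:MCup}\\
\MC^*&\ge\frac12\min\Big\{\frac{1}{2(2c)^r},\ \Big(\frac n{8rv}\Big)^{r/(r+1)},\ \frac n{2r}\Big\}.\label{eq:MClow}
\end{align}
For fixed $c>0$, $v$ and $r$, the capacity $\MC^*$ tends to $\sum_{j=1}^r(1+1/c)^j$ as $n\to\infty$.
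\end{theorem}

The proof is in Appendix~\ref{app:D}.
For $c,v\le1$ the theorem gives $\MC^*\asymp\min\{c^{-r},(n/v)^{r/(r+1)},n\}$.
Delays of $r$ steps multiply the number of stored values only by $r$, yet they change the exponent.
For $c=0$ and fixed $v$, reach two raises the capacity from order $n^{1/2}$ to order $n^{2/3}$.
Reach $\lceil\log n\rceil$ gives at least order $n/\log n$.
For $c=2\times10^{-3}$, the limiting capacity is $501$ at $r=1$ and $251\,502$ at $r=2$.

\section{A mitigation strategy for nonlinear networks}

The removal of correlated noise extends beyond linear tasks.
Two pools in the same layer share their correlated gain and offset, so a correction can be formed by subtraction \emph{after} the noise has acted.

\begin{proposition}\label{prop:nonlinear}
Consider a noiseless layered network with arbitrary weights and biases and an activation $f$ with $|f|\le1/2$.
Let $c\le1/2$, and let $k$ and $m\ge16v$ be positive integers.
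There is an admissible network of noisy $f$-neurons and noisy linear neurons, $k$ times as deep, $2m$ times as wide and of reach $2k-1$, that behaves as the original network with each neuron's output perturbed by a centered error of variance at most
\begin{equation}
c^k/4+4v/m .
\end{equation}
\end{proposition}

The construction is given in Appendix~\ref{app:E}.
It requires no retraining and treats all four kinds of noise together.

Theorem~\ref{thm:FNN} also constrains nonlinear networks if only the variance of the correlated gain is known.
A gain that vanishes with probability $p_\infty$ and otherwise equals $1+c$ has mean one and variance $c$.
Under this gain, $r$ consecutive zeros disconnect any network of reach $r$, so its error for the task $M$ is at least $\|M\|^2F_L(p_\infty)$.
The wide linear relay is therefore optimal among all networks in the worst case over gain distributions.
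For a specified distribution, such as the Gaussian, we claim no lower bound for nonlinear networks.

\section{Conclusion}

For linear neurons, the reach of the connections fixes the order to which noise can be suppressed.
The effective variance of a layer enters the least error through its $r$th power, and the singular values of the task fix the constant.
The accumulation of correlated noise found in Ref.~\onlinecite{Source} is unavoidable at reach one and for positive weights.
It is greatly reduced once both restrictions are lifted.

These conclusions rest on the assumptions of Sec.~\ref{sec:model}.
All recipients of a neuron see the same noisy output, and the weights are exact.
The relay amplifies small differences, so noise on individual connections and errors in the weights would limit its benefit.
The dynamic range is imposed in mean square and does not model hard saturation.
The optimum in the presence of these effects is not determined here.

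\appendix

\section{Bounds at arbitrary noise intensities}\label{app:A}

\subsection{Normal form}

Let $e_\ell=y_\ell-y'_\ell$.
It has zero mean given all inputs and all earlier noise.
The $e_\ell$ are therefore orthogonal to each other and to the inputs.
Write $C_\ell=\E\,y'_\ell y_\ell'^{\top}$ and $\Sigma_\ell=\E\,e_\ell e_\ell^\top$.
Dropping the layer index, Eq.~(\ref{eq:noise}) gives
\begin{equation}
\Sigma_{ij}=c\,C_{ij}+\nu_i\delta_{ij}+2D^C_A,\qquad \nu_i=2D^U_A+2D^U_M(1+c)C_{ii}.
\end{equation}
We have $\nu_i>0$, and $\nu_i\ge vC_{ii}$ by Eq.~(\ref{eq:range}).
Multiply coordinate $i$ by $(v/\nu_i)^{1/2}$ and then diagonalize $C$ by an orthogonal matrix.
These changes of coordinates are absorbed into the weights and preserve the reach.
In the new coordinates,
\begin{equation}\label{eq:normal}
C=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_n),\qquad\sum_i\lambda_i\le n,\qquad\Sigma\succeq cC+vI .
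\end{equation}
In an RNN the change of coordinates is the same at all times.

\subsection{Replacing noise by erasures}

\begin{lemma}\label{lem:erasure}
(a) Consider the last $L\ge r$ layers before a vector readout $o$ of an admissible network.
Let $u$ be the input of the FNN, or a vector of distinct input samples of the RNN that precede these layers.
There is a random integer $K\in[0,rn]$ such that
\begin{equation}\label{eq:K}
\Prob\big(K\le r(j-1)\big)\ge F_L\big(p(n/j)\big),\qquad j=1,2,\dots,
\end{equation}
and such that $\E|o-Mu|^2\ge\sum_i\mu_i^2\,\Prob(K<i)$ for every $M$ with singular values $\mu_1\ge\mu_2\ge\cdots$.

(b) For an admissible RNN and a square-summable filter, $\err\ge\sum_\tau h_\tau^2F_{\tau-1}(p_\infty)$.
\end{lemma}

\begin{proof}
Use the coordinates of Eq.~(\ref{eq:normal}).
Keep the weights, the inputs and everything before the $L$ layers, but replace the noise in these layers by
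\begin{equation}
y_{\ell,i}=\chi_{\ell,i}\,y'_{\ell,i}+g_{\ell,i},\qquad
\chi_{\ell,i}=\frac{\mathbf 1\{U_\ell>p(\lambda_{\ell,i})\}}{1-p(\lambda_{\ell,i})}.
\end{equation}
We put $\chi_{\ell,i}=0$ if $\lambda_{\ell,i}=0$.
The $U_\ell$ are uniform on $[0,1]$, the $g_\ell$ are centered Gaussian vectors, and all are independent of each other and of everything else.

For $\lambda_{\ell,i}>0$, the factor $\chi_{\ell,i}$ has mean one and variance $c+v/\lambda_{\ell,i}$.
Suppose that $y'_\ell$ still has second moments $C_\ell$.
Then the vector with entries $(\chi_{\ell,i}-1)y'_{\ell,i}$ is centered given the inputs and the past.
Its covariance is diagonal, with entries $c\lambda_{\ell,i}+v$ or $0$, and is at most $\Sigma_\ell$.
Give $g_\ell$ the remaining covariance.
The new $e_\ell$ then has the same covariance and orthogonality relations as the old one.
By induction over the layers all second moments are unchanged, and so is the error.

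(a) Let $K$ be the least number of nonzero factors $\chi_{\ell,i}$ in a window of $r$ consecutive layers.
For $i\ge j$ we have $\lambda_{\ell,i}\le n/j$.
Since $p$ is decreasing, a layer with $U_\ell\le p(n/j)$ has at most $j-1$ nonzero factors.
This proves Eq.~(\ref{eq:K}).

Now condition on all $U_\ell$ and choose a window that attains $K$.
No connection jumps over it.
Hence $o=o_1+o_2$, where $o_1$ lies in a fixed subspace of dimension at most $K$, and $o_2$ is a function of the $g_\ell$ and of inputs independent of $u$.
Let $\Pi$ project onto the orthogonal complement of this subspace.
The conditional error is at least
\[
\E\big[\,|\Pi(o_2-Mu)|^2\,\big|\,U\big]\ge\|\Pi M\|^2\ge\sum_{i>K}\mu_i^2 ,
\]
because $M-\Pi M$ has rank at most $K$.
Averaging over $U$ gives the claim.

(b) Let $\tau\le L+1$.
With probability $F_{\tau-1}(p_\infty)$, the last $\tau-1$ layers contain a window in which all $U_\ell\le p_\infty$.
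All factors $\chi$ in that window vanish, so $o^t$ is conditionally orthogonal to $u^{t-\tau}$.
By Bessel's inequality, the conditional error is at least the sum of $h_\tau^2$ over the lags for which this happens.
Average over $U$ and let $L\to\infty$.
\end{proof}

Taking $j=\lceil i/r\rceil$, for which $r(j-1)<i$, proves Eq.~(\ref{eq:lower}).

\subsection{Pools and the relay}

We use a symmetric version of the pooling and ghost neurons of Ref.~\onlinecite{Mitigation}.
Let $\rho$ be a signal available to a layer, with $\E\rho^2\le Q$ and $Q>0$.
A \emph{pool} of even size $m$ and scale $Q$ holds $y'_i=s_i\rho/\sqrt Q$, where half of the signs $s_i=\pm1$ are positive.
It satisfies Eq.~(\ref{eq:range}).
Later layers read it as $\tilde\rho=(\sqrt Q/m)\sum_is_iy_i$, in which correlated additive noise cancels.
The pool error $\tilde\rho-\rho$ is centered given the past, and
\begin{equation}\label{eq:pool}
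\E(\tilde\rho-\rho)^2=c\,\E\rho^2+\frac{2D^U_M(1+c)\E\rho^2+2D^U_AQ}{m}\le\Big(c+\frac vm\Big)Q ,
\end{equation}
with equality if $Q=\E\rho^2$.
The errors of two pools in one layer, holding $\rho$ and $\rho'$, have covariance $c\,\E\rho\rho'$.

For a scalar input put $p=p(m)$ and $\rho_{0,0}=u$.
For $s\ge0$ and $1\le j\le r$, layer $s+j$ has a pool of size $m$ holding $\rho_{s,j-1}$, with scale $\E\rho_{s,j-1}^2$.
Define
\begin{equation}\label{eq:relay}
z_{s,j}=(1-p)\tilde\rho_{s,j-1},\qquad\rho_{s,j}=\rho_{s,j-1}-z_{s,j},\qquad\rho_{t,0}=\sum_{j=1}^rz_{t-j,j}\quad(t\ge1),
\end{equation}
and $o=\sum_{j=0}^{r-1}\rho_{L-j,j}$.
Terms with a negative first index are absent.
Since $\rho_{s,j}$ is a linear combination of the outputs of layers $s,\dots,s+j$, this network has reach $r$ and width at most $rm$.

Compare it with the recursion in which $z_{s,j}=\beta_{s+j}\rho_{s,j-1}$.
Here the $\beta_t\in\{0,1\}$ are independent, and a failure $\beta_t=0$ has probability $p$.
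Consider the signals $\rho_{t-j,j}$, $0\le j<r$, that enter layer $t+1$.
In the comparison recursion, the one whose index $j$ is the length of the current run of failures equals $u$, and the others vanish.
This holds until a run of length $r$ occurs, after which they all vanish.
These signals are therefore orthogonal, and $\E(o-u)^2=F_L(p)$.

The two recursions have the same second moments, by induction on the layer.
Indeed, if the moments agree so far, the signals $\rho$ entering the next layer are orthogonal in both.
In both, the differences $z-(1-p)\rho$ are then orthogonal to each other and to the past.
Their variances agree because $(1-p)^2(c+v/m)=p(1-p)$.
So the relay has error exactly $F_L(p(m))$.

For a general task, use a singular value decomposition $M=\sum_i\mu_ia_ib_i^\top$.
Relay each $b_i^\top u$ with pools of size $m_i$, obtaining $o_i$, and read out $\sum_i\mu_ia_io_i$.
The $a_i$ are orthonormal, which gives Eq.~(\ref{eq:upper}).
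Letting all $m_i\to\infty$ completes the proof of Theorem~\ref{thm:FNN}.

\section{Lower bounds for weak noise}\label{app:B}

\subsection{A matrix inequality}

For $\kappa\ge0$, the function $\varphi_\kappa(x)=x/(1-\kappa x)$ is increasing and convex on $[0,1/\kappa)$, and $\varphi_\kappa(x)\ge x$.
Writing $\varphi_\kappa(G)$ for a symmetric matrix includes the requirement that its eigenvalues lie in this interval.
For $\Lambda>0$ let
\[
\Psi_{\kappa,\Lambda}(\mu)=\min\Big\{\sum_i\mu_i^2(\kappa+r/x_i)^r:\ x_i>0,\ \sum_ix_i\le\Lambda\Big\}.
\]
This is continuous in $\kappa$ and in the positive vector $\mu$.

We use two standard facts.\cite{MOA}
First, the decreasingly ordered singular values of a product satisfy Horn's inequalities, $\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$ for all $k$.
Second, let $t,t'\in\mathbb R^d$ be decreasingly ordered, with $\sum_{i\le k}t_i\le\sum_{i\le k}t'_i$ for all $k$.
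Then every symmetric, convex and coordinatewise nondecreasing function is no larger at $t$ than at $t'$.

\begin{lemma}\label{lem:matrix}
(a) Let $A,V,B$ be real matrices with $V^rA=0$ and $\tr\varphi_\kappa(AA^\top+VV^\top)\le\Lambda$.
If $\mu$ lists the nonzero singular values of $BV^{r-1}A$, then $\|B\|^2\ge\Psi_{\kappa,\Lambda}(\mu)$.

(b) Consider a sequence of $(A,V,B,\kappa)$ satisfying the same trace bound, in which the size of $V$ may vary.
Suppose that $\kappa\to\kappa_0<\infty$, that $\|V^rA\|\to0$, and that $BV^{r-1}A$ converges to a fixed finite matrix with nonzero singular values $\mu$.
Then $\liminf\|B\|^2\ge\Psi_{\kappa_0,\Lambda}(\mu)$.
\end{lemma}

\begin{proof}
(a) Put $G=AA^\top+VV^\top$.
For $1\le j\le r$, let $\Pi_j$ project orthogonally onto $\ker V^j\cap(\ker V^{j-1})^\perp$.
These subspaces are mutually orthogonal.
Set $X_j=\Pi_jV\Pi_{j+1}$ for $j<r$, and $X_r=\Pi_rA$.
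If $x\in\ker V^j$, then $V^{j-1}x=V^{j-1}\Pi_jx$ and $V\Pi_jx\in\ker V^{j-1}$.
Applying this for $j=r,\dots,1$, starting from the columns of $A$, gives
\[
V^{r-1}A=X_1X_2\cdots X_r .
\]
Moreover $X_jX_j^\top\preceq\Pi_jG\Pi_j$, so
\begin{equation}\label{eq:pinch}
\sum_j\tr\varphi_\kappa(X_jX_j^\top)\le\sum_j\tr\varphi_\kappa(\Pi_jG\Pi_j)\le\tr\varphi_\kappa(G)\le\Lambda .
\end{equation}
For the middle step, choose an orthonormal eigenbasis of $\Pi_jG\Pi_j$ in the range of each $\Pi_j$.
Then sum Jensen's inequality $\varphi_\kappa(a^\top Ga)\le a^\top\varphi_\kappa(G)a$ over the resulting orthonormal family.

Let $d$ be the length of $\mu$.
The matrices $B$ and $X_j$ have rank at least $d$.
For $i\le d$ define
\[
\gamma_i=\prod_{j=1}^r\sigma_i(X_j)^{2/r},\qquad x_i=r\varphi_\kappa(\gamma_i),\qquad\mu'_i=\sigma_i(B)\,\gamma_i^{r/2}.
\]
The geometric mean is at most the arithmetic mean, and $\varphi_\kappa$ is increasing and convex.
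Thus $x_i\le\sum_j\varphi_\kappa(\sigma_i(X_j)^2)$, and Eq.~(\ref{eq:pinch}) yields $\sum_ix_i\le\Lambda$.
Since $\kappa+r/x_i=1/\gamma_i$,
\[
\|B\|^2\ge\sum_{i\le d}\sigma_i(B)^2=\sum_{i\le d}(\mu'_i)^2(\kappa+r/x_i)^r\ge\Psi_{\kappa,\Lambda}(\mu').
\]

Horn's inequalities give $\sum_{i\le k}\log\mu_i\le\sum_{i\le k}\log\mu'_i$ for all $k\le d$.
The function $\log(\kappa+r/x)$ is convex, so $e^{2t}(\kappa+r/x)^r$ is jointly convex in $(t,x)$.
Minimizing over a convex set of vectors $x$ preserves convexity in $t$.
Hence $t\mapsto\Psi_{\kappa,\Lambda}(e^{t_1},\dots,e^{t_d})$ is convex, and it is clearly symmetric and nondecreasing.
The second fact above gives $\Psi_{\kappa,\Lambda}(\mu')\ge\Psi_{\kappa,\Lambda}(\mu)$.

(b) Pass to a subsequence along which $\|B\|$ tends to its lower limit, which we may assume finite.
Let the columns of $Z$ be an orthonormal basis for the span of the columns of $A,VA,\dots,V^rA$.
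Replace $A,V,B$ by $Z^\top A$, $Z^\top VZ$, $BZ$.
This preserves $BV^{r-1}A$ and $\|V^rA\|$ and does not increase $\|B\|$.
The new $G$ is at most $Z^\top GZ$, so the trace bound persists, by the argument used for Eq.~(\ref{eq:pinch}).

All three matrices now have bounded size and bounded norm, and a subsequence converges.
The eigenvalues of $G$ are at most $\Lambda/(1+\kappa\Lambda)$ and stay away from the pole of $\varphi_\kappa$.
The trace bound therefore passes to the limit, where part (a) applies.
\end{proof}

\subsection{Structure of an accurate network}

Take admissible networks along the weak-noise limit.
For the lower bounds we may assume $\err=O(\Phi)$.
Put $\epsilon=v/n$ and $\kappa=c/\epsilon$, so that $\Phi=\epsilon^r\Psi_{\kappa,1}$.
After passing to a subsequence, $\kappa\to\kappa_0\in[0,\infty]$.

Suppose first that $\kappa_0=\infty$.
Then $\Phi\sim c^r\sum_i\mu_i^2$.
For an FNN, Eq.~(\ref{eq:lower}) gives $\err\ge\|M\|^2F_L(p_\infty)\sim J\Phi$.
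For an RNN, Lemma~\ref{lem:erasure}(b) and Fatou's lemma give
\[
\liminf\err/c^r\ge\sum_{\tau>r}(\tau-r)h_\tau^2=\|H\|^2=\sum_i\mu_i^2 .
\]
Both lower bounds hold in this case.

From now on let $\kappa_0<\infty$, so that $\err=O(\epsilon^r)$.
Starting from Eq.~(\ref{eq:normal}), divide coordinate $i$ by $(c\lambda_i+v)^{1/2}$.
The eigenvalues of $\epsilon C$ become $(\lambda_i/n)/(1+\kappa\lambda_i/n)$, and $\varphi_\kappa$ maps them to $\lambda_i/n$.
Every layer then satisfies
\begin{equation}\label{eq:white}
\Sigma\succeq I,\qquad\tr\varphi_\kappa(\epsilon C)\le1 .
\end{equation}

Let $a$ be an input or a noisy layer, and let $b$ be a later layer or the readout $o$.
Define $T_{ba}$ as the sum, over all increasing sequences of layers leading from $a$ to $b$, of the product of the weight matrices along the sequence.
It is the coefficient of the input $a$, or of $e_a$, in the signal arriving at $b$.
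Orthogonality and Eq.~(\ref{eq:white}) give, for every noisy layer $b$,
\begin{equation}\label{eq:budget}
\sum_aT_{ba}T_{ba}^\top\preceq C_b,\qquad\text{and hence}\qquad\|T_{ba}\|\le\epsilon^{-1/2}.
\end{equation}
For the readout they give
\begin{equation}\label{eq:out}
\sum_{\text{inputs }a}\|T_{oa}-M_a\|^2+\sum_{\text{noisy layers }\ell}\|T_{o\ell}\|^2\le\err ,
\end{equation}
where $M_a=M$ in an FNN, and $M_a=h_\tau$ for the input at lag $\tau$ in an RNN.
In an RNN these inequalities follow by unrolling finitely many steps, since the remainder is orthogonal to the terms exposed.

Consider a window $\{k,\dots,k+r-1\}$ lying strictly between an input $a$ and $b$.
Every sequence with a nonzero contribution to $T_{ba}$ visits the window.
Inclusion and exclusion over the visited layers gives
\begin{equation}\label{eq:window}
T_{ba}=\sum_{j=1}^r(-1)^{j+1}\sum_{k\le s_1<\dots<s_j\le k+r-1}T_{bs_j}T_{s_js_{j-1}}\cdots T_{s_1a}.
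\end{equation}
The only term with $j=r$ is $(-1)^{r+1}T_{b,k+r-1}Y_{ka}$, where
\[
Y_{ka}=T_{k+r-1,k+r-2}\cdots T_{k+1,k}T_{ka}
\]
has $r$ factors.
If $b$ is the readout, each term with $j<r$ is $O(\epsilon^{(r-j)/2})$, by Eqs.~(\ref{eq:budget}) and (\ref{eq:out}).
If $b$ is the noisy layer $k+r$, the left side and all terms with $j<r$ are $O(\epsilon^{-r/2})$.
Therefore
\begin{equation}\label{eq:limits}
T_{o,k+r-1}Y_{ka}\to(-1)^{r+1}M_a,\qquad\epsilon^{(r+1)/2}\,\|T_{k+r,k+r-1}Y_{ka}\|\to0 .
\end{equation}

\subsection{Feed-forward networks}

Let $V$ act on the direct sum of the $L$ layers.
It maps layer $\ell<L$ to layer $\ell+1$ by $\epsilon^{1/2}T_{\ell+1,\ell}$, and it maps layer $L$ to zero.
For $1\le k\le J$, let $A$ map the $k$th of $J$ copies of the input space to layer $k$ by $\epsilon^{1/2}T_{k0}$.
Let $B$ map layer $k+r-1$ to the $k$th of $J$ copies of the output space by $\epsilon^{-r/2}T_{o,k+r-1}$, and let it vanish on the other layers.

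The matrix $AA^\top+VV^\top$ is block diagonal, and its $\ell$th block is at most $\epsilon C_\ell$.
So the trace bound of Lemma~\ref{lem:matrix} holds with $\Lambda=L$.
By Eq.~(\ref{eq:limits}), $\|V^rA\|\to0$, and $BV^{r-1}A$ tends to the direct sum of $J$ copies of $(-1)^{r+1}M$.
By Eq.~(\ref{eq:out}), $\|B\|^2\le\err/\epsilon^r$.
By convexity, equal singular values may be given equal $x_i$ in $\Psi$.
Lemma~\ref{lem:matrix}(b) thus yields
\[
\liminf\err/\epsilon^r\ge J\,\Psi_{\kappa_0,L/J}(\mu)\ge J\,(J/L)^r\,\Psi_{\kappa_0,1}(\mu).
\]
This is the lower bound of Theorem~\ref{thm:FNNweak}.

\subsection{Recurrent networks}

Use the window of times $1,\dots,r$, and put $V=\epsilon^{1/2}T_{t+1,t}$, which does not depend on $t$.
Fix an integer $N$.
The columns of $A$ are $\epsilon^{1/2}T_{1a}$ for the inputs $a$ at times $0,-1,\dots,1-N$.
The rows of $B$ are $\epsilon^{-r/2}T_{or}$ for the readouts at times $r+1,\dots,r+N$.

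By Eq.~(\ref{eq:budget}), $AA^\top+VV^\top\preceq\epsilon C$, so the trace bound holds with $\Lambda=1$.
By time invariance and Eq.~(\ref{eq:out}), $\|B\|^2\le\err/\epsilon^r$.
By Eq.~(\ref{eq:limits}), $\|V^rA\|\to0$, and $BV^{r-1}A$ tends to $(-1)^{r+1}$ times the upper left $N\times N$ corner of $H$.
These corners have rank at most $d$ and converge to $H$ in norm.
Applying Lemma~\ref{lem:matrix}(b) and then letting $N\to\infty$ gives $\liminf\err/\epsilon^r\ge\Psi_{\kappa_0,1}(\mu)$.
This is the lower bound of Theorem~\ref{thm:RNN}.

\section{Optimal networks for weak noise}\label{app:C}

Fix $\eta\in(0,1)$ and a minimizer $(n_i)$ in Eq.~(\ref{eq:Phi}).
Choose the pool sizes
\[
m_i=2\Big\lfloor\frac{(1-\eta)n_i+\eta n/d}{2r}\Big\rfloor ,
\]
and put $\delta_i=c+v/m_i$.
Then $r\sum_im_i\le n$, $\delta:=\max_i\delta_i\to0$, and
\begin{equation}\label{eq:alloc}
\sum_i\mu_i^2\delta_i^r\le(1+o(1))(1-\eta)^{-r}\Phi(\mu).
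\end{equation}
For an FNN, Eqs.~(\ref{eq:F}) and (\ref{eq:upper}) give $\err^*\le J\sum_i\mu_i^2\delta_i^r$.
Letting $\eta\to0$ completes the proof of Theorem~\ref{thm:FNNweak}.

For an RNN we relay the state of the filter.
Let $S$ be the left shift on $\ell^2$, and let $\mathcal X$ be the finite-dimensional span of $h,Sh,S^2h,\dots$.
The powers of $S$ decay exponentially on $\mathcal X$.
The state $x^t=\sum_{k\ge0}u^{t-k}S^kh$ obeys $x^t=Sx^{t-1}+u^th$, and its first entry is the desired output at time $t+1$.
Also $S^rx^t=H(u^t,u^{t-1},\dots)^\top$.

Let $\psi_1,\dots,\psi_d$ be the left singular vectors of $H$.
They form an orthonormal basis of $S^r\mathcal X$.
Put $\alpha_i(x)=\langle\psi_i,S^rx\rangle$, so that $\E\,\alpha_i(x^t)^2=\mu_i^2$.
Choose $\zeta_i\in\mathcal X$ with $S^r\zeta_i=\psi_i$.

The network has a pool $(i,j)$ of size $m_i$ and scale $Q_{ij}=(1+\eta)\mu_i^2\delta_i^{j-1}$ for each $i\le d$ and $j\le r$.
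At time $s+j$ this pool holds $\rho_i^{s,j-1}$, where $\rho_i^{s,j}=\alpha_i(R^{s,j})$ and
\begin{equation}
Z^{s,j}=\sum_i\tilde\rho_i^{\,s,j-1}\zeta_i,\qquad R^{s,j}=R^{s,j-1}-Z^{s,j},\qquad R^{t,0}=u^th+\sum_{j=1}^rS^jZ^{t-j,j}.
\end{equation}
The readout $o^{t+1}$ is the first entry of $\hat x^t=\sum_{j=0}^{r-1}S^jR^{t-j,j}$.
The vector $R^{s,j}$ is a fixed linear combination of $u^s$ and of the neuron outputs at times $s,\dots,s+j$.
The network therefore has the form of Eq.~(\ref{eq:RNN}).

Substituting $Z^{s,j}=R^{s,j-1}-R^{s,j}$ into $R^{t,0}$ gives $\hat x^t=S\hat x^{t-1}+u^th-S^rR^{t-r,r}$.
Since $S^rR^{s,j}=\sum_i\rho_i^{s,j}\psi_i$, it follows that
\begin{equation}\label{eq:state}
\hat x^t-x^t=-\sum_{k\ge0}\sum_i\rho_i^{t-r-k,r}\,S^k\psi_i .
\end{equation}
For $j\ge1$, the residual $\rho_i^{s,j}=\rho_i^{s,j-1}-\tilde\rho_i^{\,s,j-1}$ is minus the error of pool $(i,j)$ at time $s+j$.

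To check admissibility, start the network and the input at a finite time, with all earlier signals zero.
Suppose that up to time $t$ every pool holds a signal whose second moment is at most its scale.
Then Eq.~(\ref{eq:pool}) gives
\begin{equation}\label{eq:resid}
\E(\rho_i^{s,j})^2\le(1+\eta)\mu_i^2\delta_i^j\qquad(j\ge1,\ s+j\le t).
\end{equation}
This is the required bound at time $t+1$ for the pools with $j\ge2$.
For the pools with $j=1$ we use
\[
S^rR^{t,0}=S^rx^t+S^r(\hat x^t-x^t)-\sum_{j=1}^{r-1}\sum_i\rho_i^{t-j,j}S^j\psi_i .
\]
By Eqs.~(\ref{eq:state}) and (\ref{eq:resid}), the last two terms have root-mean-square norm $O(\delta^{1/2})$, uniformly in $t$ and in the starting time.
Truncating the input can only decrease $\E\,\alpha_i(x^t)^2$.
So for small $\delta$ we get $\E(\rho_i^{t,0})^2\le(\mu_i+O(\delta^{1/2}))^2\le Q_{i1}$, which closes the induction.
The partial sums of the orthogonal series of Sec.~\ref{sec:model} are thus bounded, and the stationary network is admissible and satisfies Eq.~(\ref{eq:resid}).

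Pool errors at different times are orthogonal.
Taking first entries in Eq.~(\ref{eq:state}) and using stationarity, we find
\[
\err=\sum_{k\ge1}\E\Big(\sum_i\rho_i^{0,r}\psi_i(k)\Big)^2=\sum_i\E(\rho_i^{0,r})^2\le(1+\eta)\sum_i\mu_i^2\delta_i^r .
\]
Equation~(\ref{eq:alloc}) and $\eta\to0$ complete the proof of Theorem~\ref{thm:RNN}.

\section{Memory capacity}\label{app:D}

Lemma~\ref{lem:erasure}(b), applied to a pure delay, gives $\MC_\tau\le1-F_{\tau-1}(p_\infty)$.
The sum $\sum_{L\ge0}(1-F_L(p))$ is the mean waiting time $t_r$ for $r$ consecutive failures.
It satisfies $t_0=0$ and $t_j=(t_{j-1}+1)/p$, so $t_r=\sum_{j=1}^rp^{-j}$.
This proves the first bound in Eq.~(\ref{eq:MCup}).

Next apply Lemma~\ref{lem:erasure}(a) with $L=rN$, with any finite set of lags $\tau>L$, and with $M$ the identity.
It gives $\sum_{\tau>L}\MC_\tau\le\E K$, so the capacity is at most $rN+\E K$.
The choice $N=1$ and $K\le rn$ prove the third bound.
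For $j\le n$ and $v\le1$ we have $p(n/j)\ge vj/(2n)$.
Equations~(\ref{eq:F}) and (\ref{eq:K}) then yield
\[
\E K\le r\sum_{j=1}^n\Prob\big(K>r(j-1)\big)\le r\int_0^\infty e^{-N(vx/2n)^r}dx\le\frac{2rn}{v}N^{-1/r},
\]
since $\Gamma(1+1/r)\le1$.
Taking $N=\lceil(n/v)^{r/(r+1)}\rceil$ proves the second bound.

For the lower bound, embed the scalar relay of Eq.~(\ref{eq:relay}), with $N$ layers and pools of size $m$, in an RNN with $n\ge rmN$ neurons.
A connection from layer $k$ to layer $\ell$ gets delay $\ell-k$.
The sample $u^s$ is processed by layer $\ell$ at time $s+\ell$, so it meets independent noise in different layers.
Reading out after $\tau-1$ layers shows that
\begin{equation}\label{eq:chain}
\MC_\tau\ge1-F_{\tau-1}(p(m)),\qquad1\le\tau\le N+1 .
\end{equation}
Letting $m\to\infty$ and then $N\to\infty$ proves the stated limit.

Finally let $N$ be the integer part of the minimum in Eq.~(\ref{eq:MClow}).
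If $N=0$, the bound follows from $\MC_1=1$.
Otherwise take $m=2\lfloor n/(2rN)\rfloor\ge n/(2rN)$.
Then
\[
Np(m)^r\le\max\big\{N(2c)^r,\ N^{r+1}(4rv/n)^r\big\}\le\tfrac12 .
\]
By Eqs.~(\ref{eq:F}) and (\ref{eq:chain}), the capacity is at least $(N+1)/2$.
This proves Theorem~\ref{thm:MC}.

\section{Positive weights and nonlinear neurons}\label{app:E}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Let $G_\ell=1+\sqrt c\,\xi^C_{M\ell}$.
Given $u$ and all $G_\ell$, the mean of $o$ is $uP$, where $P=\sum_\omega w_\omega\prod_{\ell\in\omega}G_\ell$.
The sum runs over the sets $\omega$ of hidden layers that meet every window, and $w_\omega\ge0$.
By Jensen's inequality $\err\ge\E(P-1)^2$.
This settles the case $P=0$, and otherwise it gives $\err\ge1-(\E P)^2/\E P^2$.

Draw $\omega$ and $\omega'$ independently with probabilities proportional to $w_\omega$, and let $\pi_\ell=\Prob(\ell\in\omega)$.
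Then
\[
\frac{\E P^2}{(\E P)^2}=\E(1+c)^{|\omega\cap\omega'|}\ge(1+c)^{\sum_\ell\pi_\ell^2}.
\]
In each of $\lfloor L/r\rfloor$ disjoint windows the $\pi_\ell$ sum to at least one, so their squares sum to at least $1/r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonlinear}]
Replace each original layer by a block of $k$ layers.
For one original neuron, let $x$ be its argument, formed with the original weights and bias from the estimates of the preceding block, or from the input.
Start with the estimate $a_0=0$.
In layer $j$ of the block, $m$ neurons compute $f(x)$ and $m$ linear neurons compute $a_{j-1}$.
Define $a_j$ as $a_{j-1}$ plus the mean output of the first group minus the mean output of the second.
The final estimate $a_k$ is a linear combination of the outputs of the block, so reach $2k-1$ suffices.

Condition on everything before the block, and put $\Delta_j=f(x)-a_j$.
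Correlated additive noise cancels between the two groups.
Hence $\Delta_j$ equals $-\sqrt c\,\xi^C_{Mj}\Delta_{j-1}$ plus an orthogonal centered term due to uncorrelated noise.
If $\E a_{j-1}^2\le1$, that term has variance at most $2v/m$, and
\[
\E\Delta_j^2\le c\,\E\Delta_{j-1}^2+2v/m .
\]
We have $\Delta_0^2\le1/4$, $c\le1/2$ and $2v/m\le1/8$.
By induction $\E\Delta_j^2\le1/4$, and therefore $\E a_j^2\le1$, for all $j$.
The network is admissible, and summing the recursion gives $\E\Delta_k^2\le c^k/4+4v/m$.
\end{proof}

\end{document}
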